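# Covering and Divide-and-Conquer Express the Same Non-Recursive Hypotheses: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering specialises an overly general logic program by resolution, while Divide-and-Conquer does so by unfolding and clause removal. Boström and Idestam-Almquist showed that, for a non-recursive target predicate, every member of the first hypothesis space is equivalent (w.r.t. the background predicates) to a member of the second. Their proof relies on the Switching Lemma and on the correctness of unfolding. We give a proof that needs neither. It attaches to each clause a family of sets of ground atoms and observes that unfolding preserves this family. Only the definition of a most general unifier and the fixpoint equation of the least Herbrand model are used. The depth bound in the original formal statement needs a correction: steps that use unit clauses must be counted, and the statement is false otherwise. We prove it with the corrected bound.

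## 1 Introduction

Top-down induction of a logic program starts from clauses that cover too much and specialises them. We consider the version of this problem studied by Boström and Idestam-Almquist [4]:

**Given:** definite programs $O$ (the overly general hypothesis) and $B$ (the background predicates), and finite sets $E^+$ and $E^-$ of ground atoms.

**Find:** a *valid hypothesis*, that is, a definite program $H$ with $E^+ \subseteq M(B\cup H) \subseteq M(B\cup O)$ and $M(B\cup H)\cap E^-=\emptyset$.

Here $M(P)$ is the least Herbrand model of $P$, over a fixed language with at least one constant. We keep throughout the standing assumption of [4]: the predicate of the examples, called the *target predicate*, heads every clause of $O$, heads no clause of $B$, and occurs in no clause body. The background predicates may be recursive and need not terminate.

Two strategies for this problem, Covering and Divide-and-Conquer, are compared in [3, 4]. Covering has the larger hypothesis space, but by [4, Theorem 5] the extra hypotheses define no new relations. The purpose of this work is a simpler proof of that theorem. The only earlier proof known to us is the original one, which reorders resolution steps by the Switching Lemma [8] and then applies the correctness theorem for unfolding of Tamaki and Sato [10]. Nienhuys-Cheng and de Wolf [9] study the related question of whether unfolding and clause removal can solve every solvable specialisation problem.

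Our proof draws on two known ideas. The first is that unfolding corresponds to composition of immediate consequence operators, which appears in work on unfolding semantics [5, 7] and on sequential composition of programs [1]. Our Lemma 1 is a form of this fact in which every body literal has its own argument. The second is to classify proofs by the tree of clauses that they use, as with the skeletons of [6]. Our contribution is to combine these into an invariant from which the theorem can be read off.

Section two recalls the strategies. Section three explains the result, the correction to its depth bound and the simplification obtained, and section four concludes. The complete proof is in Appendix A. Appendix B, on which that proof does not depend, reuses Lemma 1 for the two validity theorems of [4]. We use the terminology of [8].

## 2 Covering and Divide-and-Conquer

Let $C=(A_0\leftarrow A_1,\ldots,A_m)$ and $D=(K_0\leftarrow K_1,\ldots,K_p)$ be renamed apart. If $A_n$ and $K_0$ have an mgu $\theta$, where $1\le n\le m$, we write

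$$C\times_n D=(A_0\leftarrow A_1,\ldots,A_{n-1},K_1,\ldots,K_p,A_{n+1},\ldots,A_m)\theta .$$

The *unfolding* of $C$ upon $A_n$ is the set of all such resolvents with $D\in B$. A *derived clause* is obtained from a clause of $O$ by zero or more resolution steps with clauses of $B$. A clause *covers* the heads of those of its ground instances whose body literals all lie in $M(B)$. By soundness and completeness of SLD-resolution, this agrees on ground atoms with the definition in [4].

### 2.1 Covering

Covering picks a clause of $O$ that covers a positive example not yet accounted for. As long as the clause covers a negative example, it is replaced by one resolvent that still covers a remaining positive example. The final clause joins the hypothesis, and the process is repeated until no positive example remains. The hypothesis space $\mathcal H_{cov}$ consists of the finite sets of derived clauses.

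### 2.2 Divide-and-Conquer

Divide-and-Conquer is called with a clause and the examples that it covers. It drops the clause if none of these is positive, and otherwise keeps it if none is negative. In the remaining case it unfolds the clause and calls itself on every resolvent. The hypothesis space $\mathcal H_{dac}$ consists of the subsets of the programs obtainable from $O$ by repeatedly replacing a clause with one of its unfoldings.

## 3 Theoretical Analysis

### 3.1 The Hypothesis Spaces

Clearly $\mathcal H_{dac}\subseteq\mathcal H_{cov}$. In the other direction, Appendix A shows that for every $R\in\mathcal H_{cov}$ there is an $S\in\mathcal H_{dac}$ with $M(B\cup S)=M(B\cup R)$. As in [4], this compares the spaces, and not the outputs of the two algorithms on a particular example set.

The idea is to write the set of atoms covered by a clause as a union of possibly overlapping *cells*. Unfolding a clause hands its cells on to the resolvents unchanged. Hence every cell of $R$ is a cell of $O$. After enough unfolding of $O$, each clause has at most one cell, so the cells of $R$ can be selected individually.

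**Example** Let $O$ consist of the first clause below and $B$ of the other two:

```
p(X,Y):- q(X), q(Y).
q(a).
q(b).
```

Let $R$ be:

```
p(a,Y):- q(Y).
p(X,a):- q(X).
```

This hypothesis is not in $\mathcal H_{dac}$, since the first unfolding of $O$ instantiates the same argument in every clause. The cells of $O$ are the four singletons $\{p(a,a)\}$, $\{p(a,b)\}$, $\{p(b,a)\}$ and $\{p(b,b)\}$, and the cells of $R$ are the first three. Unfolding upon both literals, in either order, gives one clause for each cell. Removing `p(b,b)` leaves a hypothesis equivalent to $R$. ■

### 3.2 The Depth Bound

The formal theorem also says how much unfolding is enough. Every body literal of a derived clause carries a *depth*, which we regard as part of the clause. Literals in $O$ have depth 0. Resolving upon a literal of depth $j$ introduces literals of depth $j+1$ and leaves the other depths unchanged. A *$d$-depth unfolding set* of $O$ is obtained by unfolding upon literals of depth less than $d$, in any order, until none is left.

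In [4, Theorem 5], $S$ is to be found inside any $d$-depth unfolding set, where $d$ is the greatest depth of a literal occurring in $R$. Taken literally this is false, because a step with a unit clause leaves no literal to record its depth.

**Example** For $n\ge0$, let $O=\{p(X)\leftarrow q_0(X),r\}$ and

$$B=\{q_i(X)\leftarrow q_{i+1}(X): 0\le i<n\}\cup\{q_n(a),\ q_n(b),\ r\}.$$

Given $E^+=\{p(a)\}$ and $E^-=\{p(b)\}$, Covering may return $R=\{p(a)\leftarrow r\}$, in which the greatest depth is 0. For every $d\le n$, the $d$-depth unfolding set of $O$ is a single clause covering both $p(a)$ and $p(b)$. No subset of it is equivalent to $R$. ■

We therefore require that *the derivations of $R$ resolve only upon literals of depth less than $d$*. If these derivations use no unit clause of $B$, the least such $d$ is exactly the one in [4]. The two also agree in general if a unit clause is counted as leaving a literal `true` at the next depth. In the example, the least such $d$ is $n+1$, so the bound cannot be lowered. The correction excludes no hypothesis, since every member of $\mathcal H_{cov}$ meets the requirement for some $d$.

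### 3.3 Comparison with the Original Proof

The proof in [4] has four parts:

1. Two resolution steps commute up to renaming, by the Switching Lemma.
2. Consequently, all $d$-depth unfolding sets of $O$ agree up to renaming.
3. The hypothesis $R$ is itself unfolded to depth $d$, and the result is located inside the unfolding set of $O$.
4. This further unfolding preserves the least Herbrand model, by [10].

Parts 1 and 4 are imported results with proofs of their own. Part 2 needs an induction, left implicit in [4], that passes from single exchanges to whole derivations.

The proof in Appendix A never reorders a derivation, compares two unifiers or shows that two clauses are variants. It also leaves $R$ as it is. Unification is examined once, for a single resolution step, and the rest is manipulation of unions of sets. The order of unfolding plays no part, because every step preserves the same family. The case of the Tamaki–Sato theorem used in [4] comes out as a by-product of Lemma 2.

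## 4 Concluding Remarks

For a non-recursive target predicate, the comparison of the two hypothesis spaces reduces to one line: if $U$ is a sufficiently deep unfolding set of $O$, then

$$cells(R)\subseteq cells(O)=cells(U).$$

The subset $S\subseteq U$ is here specified by the atoms that its clauses cover, which is all that the theorem requires. To compute such a subset, the syntactic construction in [4] remains the natural choice.

## Appendix A

This appendix proves the result of section 3.1 with the bound of section 3.2.

Write $M=M(B)$. A clause $C=(A_0\leftarrow A_1,\ldots,A_m)$ acts on sets $X_1,\ldots,X_m$ of ground atoms by

$$C[X_1,\ldots,X_m]=\{A_0\gamma : C\gamma \text{ is ground and } A_i\gamma\in X_i \text{ for } 1\le i\le m\}.$$

This operation distributes over arbitrary unions in each argument. The set of atoms covered by $C$ is $ext(C)=C[M,\ldots,M]$. For a set $H$ of clauses, let $ext(H)=\bigcup_{C\in H}ext(C)$. The least Herbrand model is a fixpoint of the immediate consequence operator [11], which in this notation reads

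$$M=\bigcup_{D\in B}D[M,\ldots,M]. \tag{1}$$

For any set $H$ of derived clauses,

$$M(B\cup H)=M\cup ext(H). \tag{2}$$

Indeed, the right side is contained in every Herbrand model of $B\cup H$. It is also a model itself, since the target predicate occurs in no body.

**Lemma 1** *Let $C$ and $D$ be as in section 2. For all sets $X_i$ and $Y_j$ of ground atoms,*

$$\begin{aligned}&C[X_1,\ldots,X_{n-1},\,D[Y_1,\ldots,Y_p],\,X_{n+1},\ldots,X_m]\\&\qquad=(C\times_nD)[X_1,\ldots,X_{n-1},\,Y_1,\ldots,Y_p,\,X_{n+1},\ldots,X_m]\end{aligned}$$

*if the resolvent exists. Otherwise the left side is empty.*

**Proof** Since $C$ and $D$ share no variables, the left side consists of the atoms $A_0\gamma$ such that $\gamma$ grounds both clauses and

$$A_n\gamma=K_0\gamma,\qquad A_i\gamma\in X_i\ \ (1\le i\le m,\ i\ne n),\qquad K_j\gamma\in Y_j\ \ (1\le j\le p).$$

If $A_n$ and $K_0$ do not unify, there is no such $\gamma$. If they have the mgu $\theta$, the first condition says that $\gamma=\theta\delta$ for some $\delta$. The other conditions then say that the body literals of $(C\times_nD)\delta$, whose head is $A_0\gamma$, lie in the listed sets. Every ground instance of the resolvent comes from some $\delta$ that grounds $C\theta$ and $D\theta$, since variables absent from the resolvent can be given arbitrary ground values. ■

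Define families of sets of ground atoms by

$$\mathcal F_0=\{M\},\qquad \mathcal F_{k+1}=\{D[Y_1,\ldots,Y_p] : D\in B,\ Y_1,\ldots,Y_p\in\mathcal F_k\},$$

where $p\ge 0$ is the number of body literals of $D$. Fix $d\ge0$. If the body literals of a derived clause $C$ have depths $d_1,\ldots,d_m\le d$, let

$$cells(C)=\{C[X_1,\ldots,X_m] : X_i\in\mathcal F_{d-d_i}\text{ for }1\le i\le m\}\setminus\{\emptyset\}.$$

For a set $H$ of such clauses, let $cells(H)=\bigcup_{C\in H}cells(C)$.

**Lemma 2** *Let $C$ be a derived clause whose body literals have depth at most $d$.*

*a) The union of the cells of $C$ is $ext(C)$.*

*b) If $V$ is the unfolding of $C$ upon a literal of depth less than $d$, then $cells(V)=cells(C)$.*

**Proof** a) If the sets in $\mathcal F_k$ have union $M$, then so do those in $\mathcal F_{k+1}$, by distributivity and (1). Thus every $\mathcal F_k$ has union $M$. By distributivity again, the cells of $C$ have union $C[M,\ldots,M]$.

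b) Suppose that the $n$th literal is unfolded upon, and write $d-d_n=k+1$. The cells of $C$ are the non-empty left sides in Lemma 1 with $D\in B$, $Y_j\in\mathcal F_k$ and $X_i\in\mathcal F_{d-d_i}$ for $i\neq n$. In $C\times_nD$, the new literals have depth $d-k$ and the others keep their depths. Hence the cells of $V$ are the non-empty right sides for the same choices. ■

**Theorem 3** *Let the target predicate be non-recursive, as in section 1, and let $R$ be a set of clauses derived from $O$ by resolving only upon literals of depth less than $d$. Then every $d$-depth unfolding set $U$ of $O$ has a subset $S$ with $M(B\cup S)=M(B\cup R)$.*

**Proof** By Lemma 2b, replacing a clause with its unfolding preserves the cells, and passing to a single resolvent creates no new cell. Hence

$$cells(R)\subseteq cells(O)=cells(U).$$

All body literals of a clause $C\in U$ have depth $d$, so its only possible cell is $C[M,\ldots,M]=ext(C)$. Every cell of $R$ therefore equals $ext(C)$ for some $C\in U$. Let

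$$S=\{C\in U: ext(C)\in cells(R)\}.$$

Then $ext(S)$ is the union of the cells of $R$, which is $ext(R)$ by Lemma 2a. The theorem follows from (2). ■

For finite $O$ and $B$, a $d$-depth unfolding set exists for every $d$. If bodies in $O\cup B$ have at most $b$ literals, a derivation contains at most $b+b^2+\cdots+b^d$ steps upon literals of depth less than $d$. As each unfolding is finite, the process stops. Given $R\in\mathcal H_{cov}$, we may thus choose $d$ large enough and obtain an equivalent $S\in\mathcal H_{dac}$.

## Appendix B

This appendix derives Theorems 1 and 2 of [4] together. The argument by length of refutations is theirs, and Lemma 1 supplies the link between derived clauses and refutations.

A *refutation* of a ground atom $A$ here means an SLD-refutation of $O\cup B\cup\{\leftarrow A\}$ that always selects the leftmost literal. Variants are identified. The conditions below follow from the three conditions in [4, section 2], as they concern only these refutations.

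We use the Lifting Theorem [2, chapter 3]: if an instance of a goal has an SLD-refutation, then the goal has one with the same selected positions and variants of the same input clauses.

**Theorem 4** *Let $O$, $B$, $E^+$ and $E^-$ be finite and as in section 1. Suppose that*

*i) $E^+\subseteq ext(O)$,*

*ii) every positive example has finitely many refutations, and*

*iii) no positive example and negative example have refutations with the same sequence of input clauses.*

*Then every run of Covering halts with a valid hypothesis. Every run of Divide-and-Conquer on a clause of $O$ and the examples it covers halts with a hypothesis valid for those examples.*

**Proof** Let $L(w)$ be the set of ground atoms having a refutation with the sequence $w$ of input clauses. For $D\in O\cup B$,

$$D[L(w_1),\ldots,L(w_p)]\subseteq L(Dw_1\cdots w_p). \tag{3}$$

To see this, let $A\leftarrow A_1,\ldots,A_p$ be a ground instance of $D$ with $A_i\in L(w_i)$. Performing the $p$ refutations in turn refutes $\leftarrow A_1,\ldots,A_p$. This goal is an instance of the resolvent of $\leftarrow A$ and $D$, so lifting gives (3). In particular, $\bigcup_wL(w)$ is a model of $B$ and contains $M$.

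Let $C$ be derived in $s$ steps. We claim that for all $w_1,\ldots,w_m$ there is a $w$ of length $s+1+\sum_i|w_i|$ with

$$C[L(w_1),\ldots,L(w_m)]\subseteq L(w).$$

For $s=0$ this is (3). The induction step follows from Lemma 1 and (3), which give

$$(C\times_nD)[\ldots,L(v_1),\ldots,L(v_p),\ldots]\subseteq C[\ldots,L(Dv_1\cdots v_p),\ldots].$$

We now have three facts.

a) An atom covered by a clause derived in $s$ steps has a refutation longer than $s$, by the claim and $M\subseteq\bigcup_wL(w)$. By ii), $s$ is therefore bounded over all clauses that cover a positive example.

b) A derived clause with an empty body covers a subset of a single $L(w)$. By iii), a derived clause covering examples of both signs therefore has a literal to resolve upon.

c) Unfolding preserves $ext$, by Lemma 2 with $d$ large enough.

Both algorithms specialise only clauses that cover examples of both signs. By b) and c) this is always possible, and each covered positive example is covered by some resolvent. By a), chains of such steps have bounded length.

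In Covering, each round can begin by i), and it ends with a clause covering a remaining positive example and no negative one. There are thus at most $|E^+|$ rounds. In Divide-and-Conquer, the recursion tree is finitely branching and of bounded depth, hence finite. Every positive example supplied reaches a leaf that is kept, and no kept leaf covers a negative example.

In both cases the output $H$ satisfies $ext(H)\subseteq ext(O)$ by c). Since $M$ contains no target atom, validity follows from (2). ■
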